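# The Worst-Case Cost of Sharing a Reachability-Aware Goal Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete goal space is most useful to Hierarchical Reinforcement Learning (HRL) when it is small and serves several tasks. Zadem, Mover and Nguyen (2024) build one by splitting sets of states until every state of one set can reach the next set in $k$ steps. They show that finitely many splits suffice for one optimal trajectory. This leaves open the size of an abstraction that serves every start state and more than one task goal.

We answer this question for shortest-path tasks in deterministic, reversible environments where the agent may wait and every goal is at most $m$ high-level steps away. In the worst case, one goal needs $m+1$ sets, two goals need $2^{2^{\Theta(m^2)}}$ sets, and three goals need infinitely many, already for $m=4$. For $T$ goals, a partition with $O(T^2m^2)$ cells always gives high-level plans at most three times longer than optimal. No smaller factor can be guaranteed for all $T$ by finite partitions. These results hold for every $k$.

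## 1 Introduction

In goal-conditioned HRL, a high-level agent chooses subgoals and a low-level agent pursues them. GARA (Zadem et al., 2023) and STAR (Zadem et al., 2024) use sets of states as subgoals. We call these sets *cells*, and keep the word *goal* for the target of a task. Both algorithms refine their cells to obtain *pairwise reachability*: all the states of a cell can reach one common next cell in $k$ steps.

Zadem et al. (2024) call an abstraction *reachability-aware* when this property holds along an optimal trajectory. Their Theorem 1 bounds the suboptimality of the resulting policy, and their Theorem 2 obtains such an abstraction after finitely many refinements. Both concern one start state and one goal. However, the learning problem they pose is multi-task, and STAR keeps a single abstraction while the goal varies.

One might expect that $T$ goals only require recording the $T$ distances from a state to the goals. Pairwise reachability asks for more. The states of a cell must agree on a next cell for each goal, the states of those cells must agree in turn, and so on. A cell therefore carries information about what happens when the agent alternates between goals, even though no task asks it to alternate.

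We determine how far the finiteness guarantee extends for shortest-path tasks in deterministic environments with waiting. Our contributions are the following.

1. For two goals in a reversible environment of horizon $m$, a finite shared abstraction always exists, and its worst-case size is $2^{2^{\Theta(m^2)}}$. The lower bound allows cells of any shape, including overlapping ones (Section 4.1).
2. Finiteness fails at horizon 4 with three goals, or with two goals if actions can be irreversible (Section 4.2).
3. For partitions of reversible environments, 3 is the smallest approximation factor that restores finiteness for every number of goals. Polynomially many cells then suffice (Section 4.3).

## 2 Related Work

Nachum et al. (2019) and Abel et al. (2020) bound the value lost by hierarchical policies under an abstraction. Zadem et al. (2024) do so for reachability-aware abstractions, and we adopt their definitions. We know of no earlier bounds on the size of such an abstraction when a fixed number of goals share it.

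In verification, pairwise reachability corresponds to a *must transition* (Larsen and Thomsen, 1988). Dams and Namjoshi (2004) showed that abstractions of this kind are incomplete: an infinite system can satisfy an existential property that no finite abstraction certifies. This is the closest precedent for our infinite examples, which exhibit the same phenomenon under a bounded horizon. Shoham and Grumberg (2004) let a must transition end in a set of cells, a remedy we return to in Section 5.

Our problem also resembles graph compression with terminals. Krauthgamer et al. (2014) preserve the distances among $T$ terminals by a minor with $O(T^4)$ vertices. We must preserve the distances from all states to the terminals, using edges that every member of a cell can follow. Cheung et al. (2016) prove lower bounds for minors by attaching gadgets to sets of terminals with small overlaps, and we iterate a similar device. The route behind our factor 3 is the familiar detour through a nearest landmark (Cowen, 2001; Thorup and Zwick, 2005).

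## 3 Shared Abstraction via Reachability

### 3.1 Environments and Tasks

All environments are deterministic and allow the agent to wait. Let $d(s,s')$ be the least number of steps from $s$ to $s'$. The environment is *reversible* if $d$ is symmetric. We fix distinct goals $g^*_1,\dots,g^*_T\in\mathcal S$ and a time scale $k\ge1$. A task asks the agent to reach one of the goals as quickly as possible. Set
$$\delta_t(s):=\lceil d(s,g^*_t)/k\rceil .$$
The environment has *horizon* $m$ if $\delta_t(s)\le m$ for all $s$ and $t$.

A *$t$-successor* of $s$ is a state $s'$ with $d(s,s')\le k$ and $\delta_t(s')=\delta_t(s)-1$. An *optimal high-level trajectory* follows $t$-successors until it reaches $g^*_t$. Sampling a shortest path every $k$ steps always gives such a trajectory. These are the only ones when $k$ divides $d(s,g^*_t)$, which is the case treated by Zadem et al. (2024).

We describe our examples as countable graphs. They also fit the Euclidean reward $-\|g^*-s\|_2$ of STAR. Place the goals at the vertices of a regular simplex of side 1 in $\mathbb R^{T+1}$, and place the other states on the circle of points at distance 1 from all the goals. The reward is then $0$ at the current goal and $-1$ elsewhere, so optimal trajectories are shortest paths.

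### 3.2 Sharing $\mathcal N$ between Tasks

A set-based abstraction is a map $\mathcal N:\mathcal S\to2^{\mathcal S}$. Its cells are the sets $\mathcal N(s)$, and its *size* is the number of distinct cells.

**Definition 1 (Pairwise Reachability).** We write $G\to G'$ if every $s\in G$ has some $s'\in G'$ with $d(s,s')\le k$.

This is the property $R^k_\pi(G,G')\subseteq G'$ of Zadem et al. (2024) for the best low-level policy $\pi$, which takes a shortest path to $G'$ and waits there. If $G\to G'$ fails, no policy has that property.

**Definition 2 (Shared Abstraction).** $\mathcal N$ is a *shared abstraction* for $g^*_1,\dots,g^*_T$ if:

1. $s\in\mathcal N(s)$ for every state $s$.
2. $\mathcal N(g^*_t)=\{g^*_t\}$ for every $t$.
3. For every $s$ and $t$, some optimal high-level trajectory $s=g_0,\dots,g_j=g^*_t$ has pairwise disjoint cells with $\mathcal N(g_0)\to\dots\to\mathcal N(g_j)$.

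This is their definition of a reachability-aware abstraction, imposed on every task. Under the embedding above, item 2 is their condition on the reward in the final cell, with any tolerance $\epsilon<1$.

Each of their refinements adds one cell. A lower bound on the size, minus the initial number of cells, is therefore a lower bound on the number of refinements.

## 4 Theoretical Limits of the Refinement

This section states the results and explains the ideas. The proofs are in Appendix A.

With one goal, the level sets of $\delta_1$ form a shared abstraction of size at most $m+1$. Disjointness shows that a path of $mk$ steps needs this many cells.

For several goals, our exact lower bounds use the fact that every member of $\mathcal N(s)$ can imitate $s$. Given a shared abstraction and $s\neq g^*_t$, let $f_t(s)$ be the second state of a trajectory provided by Definition 2. Thus $f_t(s)$ is a $t$-successor of $s$, and $\mathcal N(s)\to\mathcal N(f_t(s))$.

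**Lemma 1.** *Let $\mathcal N$ be a shared abstraction and let $u\in\mathcal N(s)$. For every $t$:*

*(i) $\delta_t(u)\le\delta_t(s)$.*

*(ii) If $\delta_t(u)=\delta_t(s)>0$, then $\mathcal N(f_t(s))$ contains a $t$-successor of $u$.*

### 4.1 Two Goals

**Theorem 1 (Two Goals).** *Let $k\ge1$.*

*(i) Every reversible environment with two goals and horizon $m$ has a shared abstraction that is a partition into at most $(2m+2)^{2^{m^2}}$ cells.*

*(ii) Let $m\ge45$ and $h=\lfloor m/15\rfloor-2$. There is a finite reversible environment with two goals and horizon $m$ in which every shared abstraction has at least $2^{2^{h^2}}$ cells.*

The upper bound does not depend on the number of states, which may be infinite. It rests on the fact that moving towards either goal cannot increase $\delta_1+\delta_2$. We build the cells in increasing order of this sum, in $m^2$ rounds that each roughly square their number.

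The lower bound shows that the exponent $m^2$ has the right order. Within one value of $\delta_1+\delta_2$, a graph of large girth forces some cell to encode $2^{\Omega(m)}$ cells with a smaller sum. We repeat this $\Omega(m)$ times.

### 4.2 Beyond Two Reversible Goals

**Theorem 2 (No Finite Abstraction).** *For every $k\ge1$, there is a countable environment of horizon 4 with no finite shared abstraction in each of the following cases:*

*(i) three goals and reversible dynamics;*

*(ii) two goals and irreversible dynamics.*

In these examples, alternating between goals leads the agent along a ray, and the cells must count the distance to its end. Starting from finitely many cells, no finite sequence of refinements gives a shared abstraction, although every task takes at most four high-level steps.

### 4.3 Suboptimal Plans

We now allow longer plans. We consider partitions, which are the abstractions that GARA and STAR maintain.

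**Definition 3 (Stretch).** Let $\mathcal N$ be a partition in which each goal is a singleton cell. Let $\tau_t(s)$ be the least number of arrows in a chain $\mathcal N(s)\to\dots\to\{g^*_t\}$ of cells. The partition has *stretch* $\alpha$ if $\tau_t(s)\le\alpha\,\delta_t(s)$ for all $s$ and $t$.

We always have $\delta_t\le\tau_t$, and a partition has stretch 1 exactly when it is a shared abstraction.

**Theorem 3 (Threshold at Stretch 3).**

*(i) For every $k\ge 1$, every reversible environment with $T$ goals and horizon $m$ has a partition of stretch 3 with at most $T^2m(m+1)$ cells.*

*(ii) Let $T\ge3$ and $1\le\alpha<3-\frac{8}{T+2}$. There is an $m$ such that, for every $k\ge1$, some countable reversible environment with $T$ goals and horizon $m$ has no finite partition of stretch $\alpha$.*

## 5 Conclusion

For shortest-path tasks in reversible environments, the existence of a finite reachability-aware abstraction extends from one trajectory to all start states and two goals. The worst-case size is then $2^{2^{\Theta(m^2)}}$, and the guarantee fails for three goals.

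The cost comes from requiring a single next cell. Suppose the high-level agent could target a union of cells, as in Shoham and Grumberg (2004). Then the at most $(m+1)^T$ level sets of $(\delta_1,\dots,\delta_T)$ would suffice, since each can reach the union of those where $\delta_t$ is one smaller.

Our lower bounds use constructed environments with many actions in some states, and they make no claim about the Ant benchmarks. We have not determined the constant in front of $m^2$, nor the exact stretch threshold for a fixed $T\ge3$. That threshold lies between $3-8/(T+2)$ and 3.

## A Proofs of Theorems

### A.1 Proof of Lemma 1

A chain of $\delta_t(s)$ arrows leads from $\mathcal N(s)$ to $\{g^*_t\}$. Following it from $u$ takes at most $k\delta_t(s)$ steps, which proves (i).

For (ii), choose $u'\in\mathcal N(f_t(s))$ with $d(u,u')\le k$. By (i), $\delta_t(u')\le\delta_t(s)-1=\delta_t(u)-1$. The triangle inequality gives $\delta_t(u')\ge\delta_t(u)-1$. Neither part uses reversibility. ∎

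### A.2 Proof of Theorem 1(i)

The *level* of a state is $\delta_1+\delta_2$. By reversibility, a move of at most $k$ steps changes each $\delta_t$ by at most one. Hence a successor of $s$ never has a higher level than $s$.

We start with the two singleton goal cells and assign the other states in increasing order of level. A cell is never changed after its creation. We maintain two invariants:

- Both $\delta_1$ and $\delta_2$ are constant on each cell.
- For each cell $G$ and each $t$ with $\delta_t(G)>0$, there is a cell $G'$ with $G\to G'$ and $\delta_t(G')=\delta_t(G)-1$.

We require the second invariant only for non-goal cells during the construction. It holds for the singleton goal cells once all states are assigned. At that point the invariants imply Definition 2.

**Corridors.** Suppose all states below level $e$ are assigned. A *corridor* is a sequence $v_1,\dots,v_\ell$ of unassigned states of level $e$ such that:

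- $v_i$ is a 1-successor of $v_{i+1}$ for $i<\ell$;
- $v_1$ has an assigned 1-successor, and $v_\ell$ has an assigned 2-successor.

Since the levels are equal and $d$ is symmetric, the first condition is equivalent to $v_{i+1}$ being a 2-successor of $v_i$.

Every unassigned state of level $e$ lies on a corridor. To find one, follow 1-successors from that state until an assigned state is met, and do the same with 2-successors. The length of a corridor is at most
$$w_e:=\big|\{(a,b)\in\{1,\dots,m\}^2:a+b=e\}\big|.$$

A corridor has *type* $(G,G')$ if $v_1$ has a 1-successor in the cell $G$ and $v_\ell$ has a 2-successor in the cell $G'$. It may have several types. A type determines $\delta_1(v_i)=\delta_1(G)+i$ and $\delta_1(v_\ell)=e-\delta_2(G')-1$, and hence also $\ell$.

**Rounds.** In one round, we go through all ordered pairs $(G,G')$ of cells that existed when the round began. If there currently are corridors of type $(G,G')$, let $C_i$ be the set of the $i$-th states of all of them. We make $C_1,\dots,C_\ell$ new cells. They are disjoint because their values of $\delta_1$ differ. Moreover,
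$$C_\ell\to\dots\to C_1\to G\qquad\text{and}\qquad C_1\to\dots\to C_\ell\to G',$$
so the invariants are preserved.

Let $v$ be a state of level $e$ that is still unassigned after the round. Take a shortest corridor through $v$ at the start of the round. Some state of this corridor has since been assigned, since otherwise the whole corridor would have been assigned when its type was processed. The maximal unassigned segment around $v$ is therefore a strictly shorter corridor. Thus $w_e$ rounds assign all of level $e$.

**Counting.** There are at most $\sum_e w_e=m^2$ rounds. A round takes $n$ cells to at most $n+mn^2\le(m+1)n^2$ cells. The quantity $(m+1)n$ starts at $2m+2$ and is at most squared in each round, which gives the bound. ∎

### A.3 Patterns with Large Spread

A *pattern of height $h$* is a finite graph with nonempty layers $-h,\dots,h$, ordered from left to right. Edges join consecutive layers, and each vertex has a neighbour in every adjacent layer. The two outer layers have the same size $M$. Their vertices are the *left inputs* and the *right inputs*, so there are $2M$ inputs. When $h=0$, a vertex counts once on each side.

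A *routing* chooses, for every vertex, one neighbour in each adjacent layer. The pattern has *spread* $K$ if, for every routing, some vertex of layer 0 can reach at least $K$ inputs by repeatedly moving to a chosen neighbour. For example, a single vertex is a pattern with $h=0$, $M=1$ and spread 2.

**Lemma 2.** *For every $h\ge1$, there is a pattern of height $h$ and spread $2^h$ with $2M\le2^{2^{2h+3}}$.*

*Proof.* Erdős and Sachs (1963) proved that, for all $\Delta,\gamma\ge3$, there is a $\Delta$-regular graph of girth at least $\gamma$ with at most $4\Delta^\gamma$ vertices. Put $\Delta_i=2^{3^i}$ for $i\ge1$. Apply their result with $\Delta=\Delta_h$ and $\gamma=2h+3$, and take the bipartite double cover. This gives a $\Delta_h$-regular bipartite graph $\Gamma$ of girth at least $2h+3$. Its number of vertices satisfies
$$2M\le8\Delta_h^{2h+3}\le2^{(2h+4)3^h}\le2^{2^{2h+3}}.$$

**The pattern.** Let $X$ be the edge set of $\Gamma$. A *left $h$-block* is the set of edges at one left vertex of $\Gamma$. For $i=h-1,\dots,1$, split each left $(i+1)$-block arbitrarily into left $i$-blocks of size $\Delta_i$. Define right blocks in the same way.

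Layer 0 of the pattern is $X$. For $i\ge1$, layer $-i$ consists of the left $i$-blocks and layer $i$ of the right $i$-blocks. Consecutive layers are joined by containment. The inputs correspond to the vertices of $\Gamma$.

**Choosing a start.** Fix a routing. For $x\in X$, let $L_i(x)\in X$ be the result of $i$ chosen moves to the left followed by $i$ chosen moves to the right. It lies in the left $i$-block of $x$ and depends only on that block. Define $R_i$ symmetrically. The fibres of $L_i$ and $R_i$ have size $\Delta_i$, so the set $W_i:=L_i(X)\cup R_i(X)$ has at most $2|X|/\Delta_i$ elements.

For $I=\{i_1<\dots<i_r\}\subseteq\{1,\dots,h\}$, obtain $x_I$ from $x$ by applying $L_{i_1},R_{i_2},L_{i_3},\dots$ in this order. In particular, $x_\emptyset=x$. Call $x$ *bad* if $x_I\in W_i$ for some $i\le h$ and some $I\subseteq\{1,\dots,i-1\}$.

The fibres of $x\mapsto x_I$ have size at most $\prod_{j\in I}\Delta_j$. Also,
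$$\sum_{I\subseteq\{1,\dots,i-1\}}\ \prod_{j\in I}\Delta_j=\prod_{j=1}^{i-1}(1+\Delta_j)\le2\prod_{j=1}^{i-1}\Delta_j=2\sqrt{\Delta_i/8}\le\sqrt{\Delta_i}.$$
The fraction of bad elements is therefore at most $2\sum_{i\ge1}\Delta_i^{-1/2}<1$. Fix an $x$ that is not bad.

**Counting inputs.** The edge $x$ lies in no $W_i$. For nonempty $I$, the largest $i$ with $x_I\in W_i$ is $\max I$. Hence the edges in the sequence
$$x,\ x_{\{i_1\}},\ x_{\{i_1,i_2\}},\ \dots,\ x_I$$
are distinct, and the sequence determines $I$.

Consecutive edges share a left endpoint and a right endpoint alternately. The sequence is thus a non-backtracking walk in $\Gamma$ of length at most $h+1$, starting at the right endpoint of $x$. If two of these $2^h$ walks ended at the same vertex, $\Gamma$ would have a cycle of length at most $2h+2$. So they end at $2^h$ different vertices.

The last vertex of the walk for $I$ is an endpoint of $x_I$. In the pattern, it is an input reached from $x_I$ by $h$ outward moves, which are forced. Since $x$ reaches every $x_I$, it reaches $2^h$ inputs. ∎

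### A.4 Proof of Theorem 1(ii)

Put $D=5h+8$ and $A_0=D+h+2$. We first build a finite graph, the *skeleton*, whose vertices carry labels $(a,b)$. These labels will be the values of $(\delta_1,\delta_2)$. The skeleton is built in stages, and each stage has distinguished vertices called *ports*.

**Stage 0.** There are two ports $p$ and $p'$, both labelled $(A_0,A_0)$.

- Give $p$ two new neighbours, labelled $(A_0-1,A_0+1)$ and $(A_0,A_0-1)$.
- Give $p'$ two new neighbours, labelled $(A_0-1,A_0)$ and $(A_0+1,A_0-1)$.

**Stages $j=1,\dots,3h+5$.** The first $2h+5$ stages use the single-vertex pattern, and the last $h$ use the pattern of Lemma 2. Let $h_j$ be the height of the pattern used, and let $A=A_0+j$. For every map $\varphi$ from its inputs to the ports of stage $j-1$, add the following.

- A copy of the pattern, with layer $i$ labelled $(A+i,A-i)$.
- For each left input $y$ of this copy, a *connector* path $y,c_{h_j+1},\dots,c_1,\varphi(y)$. The vertices $c_i$ are new and are labelled $(A-i,A+i-1)$.
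- For each right input, a connector with the two coordinates exchanged.

The ports of stage $j$ are the layer-0 vertices of all these copies. Every coordinate in the skeleton lies strictly between $D$ and $2D$, and changes by at most one along an edge.

**The environment.** A *$t$-neighbour* of a vertex is a skeleton neighbour whose $t$-th coordinate is one smaller. Add goals $g^*_1$ and $g^*_2$, labelled $(0,D)$ and $(D,0)$, and join them by a new path of length $D$. If a skeleton vertex labelled $(a,b)$ has no 1-neighbour, join it to $g^*_1$ by a new path of length $a$. If it has no 2-neighbour, join it to $g^*_2$ by a new path of length $b$. Finally, replace every edge by a path of $k$ steps.

Before this last subdivision, each coordinate differs between the ends of a skeleton edge or added path by at most its length. So the $t$-th coordinate is a lower bound on the distance to $g^*_t$. Following $t$-neighbours and then an added path attains this bound. After subdivision, the distances from a labelled vertex to the goals are therefore exactly $ka$ and $kb$.

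Every state is within $Dk$ steps of a labelled vertex. The environment thus has horizon $3D=15h+24\le m$.

**Successors.** A $t$-successor of a skeleton vertex lies exactly $k$ steps along a shortest path to $g^*_t$. Such a path cannot pass through the other goal, because $|a-b|<D$. So if a skeleton vertex has a $t$-neighbour, its $t$-successors are exactly its $t$-neighbours.

The connectors that end at a port labelled $(A,A)$ give it neighbours labelled $(A,A+1)$ or $(A+1,A)$. These are not successors of the port. Reading off the labels, we obtain:

- **(S1)** In a copy of a pattern, the 1-successors of a vertex that is not a left input are its neighbours in the layer to its left. The 2-successors of a vertex that is not a right input are its neighbours in the layer to its right.
- **(S2)** The only 1-successor of a left input $y$ is $c_{h_j+1}$. The only 2-successor of each $c_i$ is the next vertex of the connector towards $\varphi(y)$. The same holds on the right, with 1 and 2 exchanged.

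**Separated ports.** Fix a shared abstraction $\mathcal N$. A set $Q$ of ports is *separated* if $u\notin\mathcal N(v)$ for all distinct $u,v\in Q$. The members of a separated set have distinct cells.

The set $\{p,p'\}$ is separated. Indeed, if $p\in\mathcal N(p')$, Lemma 1(ii) places the unique 1-successor of $p$ in the cell of the unique 1-successor of $p'$. Their values of $\delta_2$ are $A_0+1$ and $A_0$, which contradicts Lemma 1(i). The case $p'\in\mathcal N(p)$ is symmetric, using 2-successors.

**Claim.** *Suppose stage $j$ uses a pattern with $2M$ inputs and spread $K$. If stage $j-1$ has $n\ge M$ separated ports, then stage $j$ has at least $\lfloor n/M\rfloor^K\big/\binom{2M}{K}$ separated ports.*

To prove the claim, take $M$ disjoint groups of $q=\lfloor n/M\rfloor$ ports from the separated set. Match the groups bijectively with the left inputs, and also with the right inputs. Consider the $q^{2M}$ maps that send each input into its group.

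As in the greedy construction of codes (Gilbert, 1952), choose a maximal family $\mathcal C$ of these maps in which any two agree on fewer than $K$ inputs. A given map agrees on at least $K$ inputs with at most $\binom{2M}{K}q^{2M-K}$ maps. Hence $|\mathcal C|\ge q^K/\binom{2M}{K}$.

By (S1), the maps $f_1$ and $f_2$ induce a routing on the copy of each $\varphi\in\mathcal C$. Choose a port $x_\varphi$ of that copy that reaches at least $K$ inputs. We show that these ports are separated.

Suppose $x_\psi\in\mathcal N(x_\varphi)$, and let $y$ be an input reached by $x_\varphi$. By (S2), some sequence of applications of $f_1$ and $f_2$ leads from $x_\varphi$ to $y$ inside the copy, and then along the connector to $\varphi(y)$. Apply Lemma 1(ii) at each step to obtain a companion sequence starting at $x_\psi$.

By (S1), the companion stays in the corresponding layer of the copy of $\psi$. By (S2), it then follows the connector of some input $y'$ on the same side as $y$. Corresponding vertices have equal labels throughout, so the lemma does apply at every step.

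At the end we have $\psi(y')\in\mathcal N(\varphi(y))$. Separation gives $\psi(y')=\varphi(y)$, and disjointness of the groups gives $y'=y$. Thus $\varphi$ and $\psi$ agree on at least $K$ inputs, so $\varphi=\psi$. This proves the claim.

**Counting.** Let $\mu=2^{2^{2h+3}}$. For the single-vertex pattern, the claim takes $n$ to $n^2$. After $2h+5$ stages we therefore have at least $2^{2^{2h+5}}=\mu^4$ separated ports.

In the remaining stages, $K=2^h$ and $2M\le\mu$. For $n\ge\mu^4$ we have $\lfloor n/M\rfloor\ge n/\mu$, so the claim takes $n$ to at least
$$(n/\mu^2)^K\ge n^{K/2}=n^{2^{h-1}}.$$
After these $h$ stages, $\log_2\log_2 n\ge2h+5+h(h-1)\ge h^2$. ∎

### A.5 Proof of Theorem 2

Read the indices of the goals modulo $T$.

For (i), let $T=3$. Take an undirected ray $x_0,x_1,\dots$ and join each $x_i$ to $g^*_i$.

For (ii), let $T=2$. Take directed edges from $x_{i+1}$ to $x_i$ and from $x_i$ to $g^*_i$, for all $i\ge0$. Add one further vertex with edges to and from both goals.

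In both graphs, every vertex can reach every goal along at most three edges. Replace each edge by a path of $k$ steps, directed in case (ii). The resulting environments have horizon 4, and both satisfy:

- For $i\ge1$, $\delta_{i-1}(x_i)=2$, and the only $(i-1)$-successor of $x_i$ is $x_{i-1}$.
- $\delta_{-1}(x_0)=3$.

Suppose a shared abstraction has $\mathcal N(x_i)=\mathcal N(x_j)$, where $i<j$ and $i\equiv j\pmod T$. Then $x_i\in\mathcal N(x_j)$. Applying Lemma 1(ii) $i$ times gives $x_0\in\mathcal N(x_{j-i})$. But $\delta_{-1}(x_0)=3$ and $\delta_{-1}(x_{j-i})=2$, which contradicts Lemma 1(i). The cells of $x_0,x_T,x_{2T},\dots$ are therefore all distinct. ∎

### A.6 Proof of Theorem 3(i)

Choose one optimal high-level trajectory between each pair of goals. Let $P$ consist of the goals and the states on these trajectories, so that $|P|\le T^2m$.

Put $\rho(s)=\min_t\delta_t(s)$. For each non-goal state $s$, let $\nu(s)$ be a $t$-successor for some $t$ attaining this minimum. Then $\rho(\nu(s))=\rho(s)-1$.

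Label a state $s$ by $(p,j)$, where $j\le m$ is the least integer with $\nu^j(s)\in P$ and $p=\nu^j(s)$. The labels define a partition with at most $T^2m(m+1)$ cells, in which the states of $P$ are singletons. For every non-goal $s$ we have $\mathcal N(s)\to\mathcal N(\nu(s))$. This is immediate for singletons, and for $j\ge1$ the map $\nu$ sends the cell $(p,j)$ into the cell $(p,j-1)$.

So $\rho(s)$ arrows lead from $\mathcal N(s)$ to some goal $g$. A further $\delta_t(g)$ arrows lead to $g^*_t$ through singletons of $P$. By reversibility, $\delta_t(g)\le\rho(s)+\delta_t(s)$. Therefore
$$\tau_t(s)\le2\rho(s)+\delta_t(s)\le3\delta_t(s).\qquad∎$$

### A.7 Proof of Theorem 3(ii)

In this proof, lengths and distances are measured in units of $k$ steps, and the indices of the goals are read modulo $T$. Put $a=4\lambda$ and $b=(T-2)\lambda$ for a positive integer $\lambda$. Then
$$\frac{3b+a}{a+b}=3-\frac8{T+2}>\alpha,\qquad\frac{b+(T-1)a/2}{b+a/2}=3-\frac4T>\alpha.$$
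We can therefore choose $\lambda$, depending only on $T$ and $\alpha$, so that
$$\alpha(a+b+1)+1<3b+a-12,\tag{1}$$
$$\alpha(b+a/2)<b+(T-1)a/2-1.\tag{2}$$

**The environment.** The *spine* is a ray with junctions $x_0,x_1,\dots$ spaced $a$ apart, starting at $x_0$. A path of length $b$, called a *leg*, joins each $x_i$ to $g^*_i$. This environment has horizon $m=2b+Ta$. Spine states are at distance at least $b$ from every goal, and distinct goals are at distance at least $2b+a$.

For a non-goal state $s$, let $p(s)$ be its position along the spine, with $p=ia$ on the leg of $x_i$. Along a walk that avoids the goals, $p$ changes by at most the length of the walk.

Suppose a partition with $n$ cells has stretch $\alpha$. For $u$ and $v$ in the same cell,
$$\delta_t(u)\le\tau_t(u)=\tau_t(v)\le\alpha\,\delta_t(v).\tag{3}$$
Call a state *safe* if its distance from every goal exceeds 6. A *run* is a sequence of states in which consecutive states $v,v'$ are within distance 1 and satisfy $\mathcal N(v)\to\mathcal N(v')$.

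**Step 1: moving down the spine.** Let $i\ge1$, and let $v$ be within distance 1 of $x_i$. We find a run of safe states from $v$ to a state within distance 1 of $x_{i-1}$.

Since $\delta_{i-1}(v)\le a+b+1$, there is a run from $v$ to $g^*_{i-1}$ with at most $\alpha(a+b+1)$ moves. Put $x_i$ in front of it and join consecutive states by shortest paths. By (1), this gives a walk $W$ from $x_i$ to $g^*_{i-1}$ of length less than $3b+a-12$. We make three observations.

- $W$ never comes within distance 6 of another goal. Otherwise its length would be at least $(b-6)+(2b+a-6)$.
- $W$ visits $x_{i-1}$. Otherwise it would first enter $g^*_{i-1}$ through the leg of some $x_j$ with $j\ge i-1+T$. Its length would then be at least $(T-1)a+b\ge3b+a$.
- Before its first visit to $x_{i-1}$, $W$ does not come within distance 6 of $g^*_{i-1}$. Otherwise its length would be at least $(a+b-6)+(b-6)+b$.

Cutting the run at its last state before that first visit gives the required safe run.

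**Step 2: states that share a cell.** Let $v$ be safe and let $u\in\mathcal N(v)$. By (3) with the roles exchanged, $\delta_t(u)\ge7/\alpha>2$ for all $t$. So $u$ is at distance more than 2 from every goal. A move of length at most 1 from $u$ or from $v$ therefore changes $p$ by at most 1.

We also claim that $p(u)-p(v)$ avoids the set
$$Z:=[-1,1]+Ta/2+Ta\,\mathbb Z.$$
Let $x_j$ be a junction nearest to the position $p(v)$. Then $\delta_j(v)\le b+a/2$. If $p(u)-p(v)\in Z$, then $p(u)$ is at distance at least $(T-1)a/2-1>0$ from $ja+Ta\,\mathbb Z$.

All legs at a given goal have the same value of $p$ modulo $Ta$, so this residue changes only on the spine. A path from $u$ to $g^*_j$ must therefore cover length at least $(T-1)a/2-1$ on the spine, and then a whole leg. By (2), $\delta_j(u)>\alpha\,\delta_j(v)$, which contradicts (3).

**Step 3: a repeated cell.** Start at $x_{2Tn}$ and concatenate the runs of Step 1. The resulting safe run passes within distance 1 of each of the $n+1$ junctions $x_{2Tn},x_{2T(n-1)},\dots,x_0$. Hence it contains a state $v$ and a later state $v'$ in the same cell $G$, with
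$$p(v')\le p(v)-2Ta+2.$$

The cell $G$ contains no goal, and $p$ takes values in $\frac1k\mathbb N$. Choose $u\in G$ with the smallest value of $p$. By pairwise reachability, there is a run from $u$ through the same cells as the run from $v$ to $v'$. It ends at some $u'\in G$.

By Step 2, the difference between the positions of the two runs changes by at most 2 per move and never lies in $Z$. It cannot jump over a closed interval of length 2. It therefore stays in one component of $\mathbb R\setminus Z$, which is an open interval of length $Ta-2$. Consequently,
$$p(u')<p(u)+p(v')-p(v)+Ta-2\le p(u)-Ta.$$
This contradicts the choice of $u$. ∎
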